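# The Wasserstein-nearest diagonal covariance via a polar-type decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ning and Georgiou proved that if $D$ is a diagonal covariance nearest to $\Sigma\ge 0$ in the Wasserstein metric, then $\Sigma=\Lambda D\Lambda$ for a correlation matrix $\Lambda$, and that both factors are unique when $\Sigma>0$. We give a short elementary proof of the full statement, including singular $\Sigma$. Every tall matrix is the product of a matrix with orthogonal columns and a correlation matrix, and the theorem follows from this by completing one square. The proof uses no duality, no convexity and no differentiation of matrix square roots.

**Keywords**

Factor analysis, optimal transport, polar decomposition, correlation matrices

## 1 Introduction

Let $\mathbf{x}$ be a centered Gaussian vector in $\mathbb{R}^n$ whose covariance $\Sigma$ may be singular. Factor analysis seeks to approximate $\Sigma$ by a low-rank covariance plus a diagonal one. Ning and Georgiou [12] measured the error in the Wasserstein metric. Their main structural result, Proposition 1 below, says that every best diagonal approximation $D$ of $\Sigma$ satisfies

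$$\Sigma=\Lambda D\Lambda$$

for some *correlation matrix* $\Lambda$, that is, a symmetric $\Lambda\ge0$ with unit diagonal.

The proof in [12] splits off the kernel of $\Sigma$, derives a dual semidefinite program and eliminates a block of multipliers with a pseudo-inverse. It then invokes strong duality and complementary slackness. Uniqueness needs a separate appeal to strict convexity.

Other routes are known. For $\Sigma>0$ one can differentiate the closed form of the metric, after showing that the minimizer is invertible, and get uniqueness from strong convexity (see [4, Section 4]). Again for $\Sigma>0$, the factorization is the stationarity condition for $\mathrm{tr}(\Sigma\Lambda^{-1})$ over correlation matrices (see [5, Section 3]). A closely related result that allows singular $\Sigma$ is Belavkin's description of optimal quantum measurements ([2]; see also [11] and [13, Theorem 3]). It comes from operator optimality conditions, which have an elementary perturbation proof [1], and it must then be translated from measurements to covariances.

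Our model is instead the classical fact that the polar decomposition of a matrix gives the nearest matrix with orthonormal columns [8]. We move the normalization from one polar factor to the other: the orthogonal columns may have any length, and the nonnegative definite factor has unit diagonal (Lemma 3.1). The full-rank case of this lemma is the known stationarity condition just mentioned, whose objective also appears in [12]. The simplification lies in two observations. The decomposition survives limits, and a single identity then treats every minimizer and gives uniqueness. None of the cited results is used in the proof.

## 2 Optimal transport

All matrices are real, a prime denotes transposition, and $\|M\|^2=\mathrm{tr}(M'M)$. As in [12], the Wasserstein distance between $n\times n$ covariances is given by

$$d(\Sigma_x,\Sigma_y)^2=\min_C\left\{\mathrm{tr}(\Sigma_x+\Sigma_y-2C)\ \middle|\ \begin{bmatrix}\Sigma_x&C\\ C'&\Sigma_y\end{bmatrix}\ge0\right\}.\tag{2.1}$$

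The feasible set is nonempty and compact, so the minimum is attained.

We work with matrix factors, as is standard (see, e.g., [3]). The block matrix in (2.1) is nonnegative definite exactly when it equals $[X\ \,Y]'[X\ \,Y]$ for some $X,Y\in\mathbb{R}^{2n\times n}$. In that case

$$\Sigma_x=X'X,\quad \Sigma_y=Y'Y,\quad C=X'Y,\quad \mathrm{tr}(\Sigma_x+\Sigma_y-2C)=\|X-Y\|^2.\tag{2.2}$$

## 3 Factor analysis

### 3.1 Approximation with a diagonal matrix

Minimizing $d(\Sigma,D)$ over diagonal $D\ge 0$ amounts to solving

$$\min_{D,C}\left\{\mathrm{tr}(\Sigma+D-2C)\ \middle|\ D\text{ diagonal},\ \begin{bmatrix}\Sigma&C\\ C'&D\end{bmatrix}\ge0\right\}.\tag{3.3}$$

**PROPOSITION 1** (Ning and Georgiou [12]). *Let $\Sigma\ge0$. For every minimizer $D_{\rm opt}$ of (3.3) there is a correlation matrix $\Lambda_{\rm opt}$ with*

$$\Sigma=\Lambda_{\rm opt}D_{\rm opt}\Lambda_{\rm opt}.\tag{3.4}$$

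*If $\Sigma>0$, both $D_{\rm opt}$ and $\Lambda_{\rm opt}$ are unique.*

By (2.2), the task is to approximate a matrix by one with mutually orthogonal columns, where zero columns are allowed. This least-squares problem has also been studied for its own sake (see [7, 10]). The following decomposition solves it.

**LEMMA 3.1.** *Every $X\in\mathbb{R}^{m\times n}$ with $m\ge n$ can be written as $X=Z\Lambda$, where $Z'Z$ is diagonal and $\Lambda$ is a correlation matrix.*

*Proof.* Suppose first that $S=X'X>0$, and consider $g(\Lambda)=\mathrm{tr}(S\Lambda^{-1})$ on the invertible correlation matrices. The set of all correlation matrices is compact, and $g(\Lambda)\ge\lambda_{\min}(S)/\lambda_{\min}(\Lambda)$ tends to infinity near the singular ones. Hence $g$ attains its minimum at some $\Lambda>0$. Put $Z=X\Lambda^{-1}$.

If $H$ is symmetric with zero diagonal, then $\Lambda+tH$ is an invertible correlation matrix for small $|t|$. Therefore

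$$0=\frac{d}{dt}\,g(\Lambda+tH)\Big|_{t=0}=-\mathrm{tr}(\Lambda^{-1}S\Lambda^{-1}H)=-\mathrm{tr}(Z'ZH).$$

Since this holds for every such $H$, the matrix $Z'Z$ is diagonal.

A general $X$ is a limit of matrices $X_k=Z_k\Lambda_k$ of rank $n$, decomposed as above. Each column of $X_k$ is the corresponding column of $Z_k$ plus a vector orthogonal to it, so $\|Z_k\|\le\|X_k\|$. Thus $(Z_k,\Lambda_k)$ has a convergent subsequence, and its limit is the required pair. □

*Proof of Proposition 1.* Let $(D_{\rm opt},C_{\rm opt})$ minimize (3.3). As in (2.2), write

$$\Sigma=X'X,\qquad D_{\rm opt}=Y'Y,\qquad C_{\rm opt}=X'Y.$$

Let $X=Z\Lambda$ be *any* decomposition with the properties in Lemma 3.1. Whenever $W'W$ is diagonal, we have $\mathrm{tr}(W\Lambda W')=\mathrm{tr}(\Lambda W'W)=\|W\|^2$, because $\Lambda$ has unit diagonal. For every such $W\in\mathbb{R}^{2n\times n}$, expanding the square gives

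$$\|(W-Z)\Lambda^{1/2}\|^2=\|W\|^2-2\,\mathrm{tr}(XW')+\|Z\|^2,$$

that is,

$$\|X-W\|^2=\|X\|^2-\|Z\|^2+\|(W-Z)\Lambda^{1/2}\|^2.\tag{3.5}$$

The pair $(Z'Z,X'Z)$ is feasible in (3.3), so $\|X-Y\|\le\|X-Z\|$. Comparing $W=Y$ with $W=Z$ in (3.5) forces $(Y-Z)\Lambda^{1/2}=0$. Hence

$$Y\Lambda=Z\Lambda=X,\tag{3.6}$$

and $\Sigma=X'X=\Lambda D_{\rm opt}\Lambda$. This proves (3.4).

Now let $\Sigma>0$, and let $\Sigma=\Lambda D\Lambda$ be any factorization with $D$ diagonal and $\Lambda$ a correlation matrix. Both factors are invertible. The matrix $Z=X\Lambda^{-1}$ satisfies $Z'Z=D$, so (3.6) applies and gives $Z=Y$. Consequently $D=D_{\rm opt}$ and $C_{\rm opt}=X'Y=\Lambda D_{\rm opt}$, which determines $\Lambda$. There is thus only one factorization. Since every minimizer yields one, the minimizer is unique too. □

Identity (3.5) is a version of the familiar optimality of nonnegative definite linear transport maps (see [9]). The unit diagonal of $\Lambda$ makes it apply to all diagonal covariances at once.

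The proof of the theorem is now complete. The same identity also gives a converse, and shows that one $\Lambda$ serves all minimizers even when $\Sigma$ is singular.

**PROPOSITION 2.** *Let $\Sigma=\Lambda D_0\Lambda$, with $D_0\ge0$ diagonal and $\Lambda$ a correlation matrix. Then $D_0$ minimizes (3.3), the minimal value is $\mathrm{tr}(\Sigma-D_0)$, and $\Sigma=\Lambda D\Lambda$ for every minimizer $D$.*

*Proof.* Represent an arbitrary feasible pair $(D,C)$ by $X,Y$ as in (2.2). The matrices $X$ and $D_0^{1/2}\Lambda$ have the same Gram matrix, so $D_0^{1/2}\Lambda v\mapsto Xv$ is a well-defined isometry. Extend it to a linear isometry $Q:\mathbb{R}^n\to\mathbb{R}^{2n}$ and set $Z=QD_0^{1/2}$. Then $X=Z\Lambda$ and $Z'Z=D_0$.

By (3.5), the cost of $(D,C)$ is at least $\mathrm{tr}(\Sigma-D_0)$, which is the cost of the feasible pair $(D_0,X'Z)$. Equality forces $X=Y\Lambda$, and so $\Sigma=\Lambda D\Lambda$. □

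**Example 1:** The matrix $\Sigma=\begin{bmatrix}1&1\\1&1\end{bmatrix}$ is used in [12] to show that uniqueness can fail. With $\Lambda=\Sigma$ we have $\Lambda D\Lambda=\mathrm{tr}(D)\,\Sigma$ for diagonal $D$. By Proposition 2, the minimizers are exactly the diagonal $D\ge0$ of trace one.

### 3.2 Approximation with a low-rank matrix

For completeness we record the companion result [12, Proposition 2], stated for the squared distance. Through (2.2) it reduces to the classical argument for the Eckart–Young theorem [6], and we claim no novelty here.

**PROPOSITION 3.** *Let $\Sigma=\sum_{k=1}^n\sigma_kv_kv_k'$, with orthonormal $v_k$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$, and let $0\le r\le n$. Every $\hat\Sigma\ge0$ of rank at most $r$ satisfies*

$$d(\Sigma,\hat\Sigma)^2\ge\sum_{k>r}\sigma_k,$$

*with equality for $\hat\Sigma=\sum_{k\le r}\sigma_kv_kv_k'$.*

*Proof.* Choose $X,Y$ as in (2.2) with $X'X=\Sigma$, $Y'Y=\hat\Sigma$ and $\|X-Y\|=d(\Sigma,\hat\Sigma)$. Since $Y$ has rank at most $r$, there is an orthogonal projection $\Pi$ of rank $n-r$ with $Y\Pi=0$. Then

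$$\|X-Y\|^2\ge\|X\Pi\|^2=\sum_{k=1}^n\sigma_k\,v_k'\Pi v_k\ge\sum_{k>r}\sigma_k,$$

because the weights $v_k'\Pi v_k$ lie in $[0,1]$ and add up to $n-r$. For the truncated sum we have $0\le\hat\Sigma\le\Sigma$, so $C=\hat\Sigma$ is feasible in (2.1), and it attains the bound. □
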